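\documentclass{llncs}

\usepackage{amsmath,amssymb,booktabs}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\W}{$\mathcal{W}$}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\pref}{\succsim}

\title{Odd holes and individual stability in hedonic games depending on the worst player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a \W-hedonic game, each player ranks the other players and judges a coalition by its worst member. Such a game need not have an individually stable (IS) partition; the standard example consists of five players on a cycle. We prove that if the graph of mutually acceptable players has no \emph{odd hole}, that is, no induced odd cycle of length at least five, then an IS partition exists and can be computed in polynomial time. The rankings are arbitrary and may contain ties. Consequently, a class of graphs closed under induced subgraphs guarantees individual stability if and only if none of its members has an odd hole. For an arbitrary graph, it suffices to remove as many players as there are pairwise disjoint and non-adjacent odd holes. Two hardness results, both for strict rankings, mark the limits of the theorem. Deciding whether an IS partition exists is NP-complete when the graph has just one odd cycle. If players judge acceptable coalitions by their best member instead, it is NP-complete even on chordal graphs.
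\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Acceptability graph & \W\ (worst player) & B (best player)\\
\midrule
complete & always \cite{AHP} & always \cite{AHP}\\
bipartite & always \cite{Aziz} & always \cite{Aziz}\\
\midrule
chordal & always (Th.~\ref{th:w}) & NPC (Th.~\ref{th:b})\\
perfect & always (Th.~\ref{th:w}) & NPC (Th.~\ref{th:b})\\
no odd hole & always (Th.~\ref{th:w}) & NPC (Th.~\ref{th:b})\\
exactly one odd cycle & NPC (Th.~\ref{th:one}) & NPC (Th.~\ref{th:one})\\
\midrule
arbitrary & NPC \cite{AHP,PE} & NPC \cite{AHP}\\
\bottomrule
\end{tabular}
\medskip
\caption{Existence of IS partitions. `Always' means that one exists and can be found in polynomial time, even with ties. The NP-completeness (NPC) results hold even for strict rankings.}
\label{table}
\end{table}

Hedonic games model how people divide into teams, clubs or households when each of them cares only about the members of his own group \cite{DG,BKS,BJ}. A basic requirement on the resulting partition is \emph{individual stability (IS)}: nobody should want to move to a group that is willing to take him. A central task of the theory is to determine when this requirement can be met.

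One of the simplest ways to specify a hedonic game is to let each player rank the others and evaluate a coalition by its worst member. These are the \W-hedonic games of Cechl\'arov\'a and Romero-Medina \cite{CR}. Aziz, Harrenstein and Pyrga \cite{AHP} studied individual stability in these games and in their counterpart, B-hedonic games, in which a coalition without unacceptable players is evaluated by its best member. In both classes the grand coalition is stable if everybody accepts everybody. Once players may reject one another, five players on a cycle can fail to have an IS partition, and deciding existence is NP-complete. Aziz et al.\ traced the difficulty to the fact that one unacceptable member spoils a coalition, and they asked for restrictions under which stability is guaranteed.

This raises the question of \emph{which patterns of unacceptability} cause instability. The pattern is recorded by the \emph{acceptability graph}, in which two players are adjacent if each accepts the other. Complete graphs are safe \cite{AHP}, and so are bipartite graphs, which give marriage games \cite{Aziz}. The two facts have unrelated proofs: one puts everybody in the same coalition, and the other uses deferred acceptance. We show that for \W-hedonic games both are instances of one theorem. The five-player cycle and its longer odd versions are the only induced subgraphs that need to be excluded.

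\paragraph{Contributions}
Our main result is that \emph{every \W-hedonic game whose acceptability graph has no odd hole admits an IS partition, and one can be computed in polynomial time} (Theorem~\ref{th:w}). No further assumption is made on the rankings, and ties are allowed. The result covers all perfect graphs. It applies, for example, when two players accept each other exactly if their working hours overlap, or if their positions on a line are within a fixed distance, or if one is above the other in a hierarchy.

The condition cannot be weakened for any class of graphs that is closed under induced subgraphs. More generally, let $\mu(G)$ be the largest number of pairwise disjoint and non-adjacent odd holes in $G$. Every \W-hedonic game with acceptability graph $G$ has an IS partition after at most $\mu(G)$ players are removed, and some game on an induced subgraph of $G$ needs exactly that many removals (Theorem~\ref{th:minmax}).

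The proof uses only one property of the preferences: in a coalition acceptable to all its members, nobody is hurt when others leave, unless he is left alone. We call games with this property \emph{crowd-averse} and prove an existence theorem for all of them (Theorem~\ref{th:main}). In that generality, triangles of the graph that are not acceptable as coalitions must be counted along with the odd holes.

Finally, we prove two hardness results for strict rankings. For \W-hedonic games, existence is NP-complete when the acceptability graph has a single odd cycle, of length five (Theorem~\ref{th:one}). For B-hedonic games, it is NP-complete on chordal graphs, which have no holes at all (Theorem~\ref{th:b}). The best-player and worst-player models, which behave alike on unrestricted graphs, thus differ sharply here. Table~\ref{table} gives an overview.

\section{Related work}

The core of \W-hedonic games was studied by Cechl\'arov\'a and Romero-Medina \cite{CR} and by Cechl\'arov\'a and Hajdukov\'a \cite{CH}. Aziz et al.\ \cite{AHP} proved that the existence of an IS partition is NP-complete for \W-hedonic games with ties and for B-hedonic games with strict rankings. Peters and Elkind \cite{PE} obtained general sufficient conditions for hardness, which also settle \W-hedonic games with strict rankings. Their instances contain an unbounded number of disjoint odd cycles, each of which is unstable on its own.

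On the positive side, Aziz \cite{Aziz} showed that marriage games with ties always have an IS matching. Aziz and Brandl \cite{AB} proved existence for bottom responsive games. That condition makes a player weakly prefer the larger of two coalitions whose subcoalitions are all acceptable, so \W-hedonic games do not satisfy it in general.

Two earlier characterizations are close in spirit to ours. Abeledo and Isaak \cite{AI} showed that a graph guarantees a stable matching if and only if it is bipartite. Igarashi and Elkind \cite{IE} considered arbitrary preferences over the \emph{connected} subsets of a graph and showed that an IS partition is guaranteed if and only if the graph is a forest. In our setting coalitions are cliques, and the graphs that guarantee stability can be dense and contain many odd cycles.

Our algorithm borrows two classical ideas. Letting an abandoned player choose his best willing partner, who may in turn abandon somebody, goes back to Roth and Vande Vate \cite{RV} and, for roommates, to Tan and Hsueh \cite{TH}. Alternating odd cycles are the blossoms of Edmonds \cite{Ed}. Removing one player per odd cycle parallels Tan's theory of stable partitions \cite{Tan}. The new ingredients are the use of triangles to reduce the number of coalitions, and a choice rule that controls moves into large coalitions in the presence of ties.

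\section{Preliminaries}

\paragraph{Hedonic games}
A \emph{hedonic game} $(N,\pref)$ consists of a set $N$ of $n$ players and, for each player $i$, a complete and transitive relation $\pref_i$ on the coalitions that contain $i$. Its strict part is $\succ_i$. For a partition $\pi$ of $N$, we write $\pi(i)$ for the coalition of $i$ and $|\pi|$ for the number of coalitions. Player $i$ is \emph{alone}, or a \emph{lone} player, if $\pi(i)=\{i\}$. We abbreviate $T\cup\{i\}$ by $T+i$. To \emph{remove} a set $D$ of players means to restrict the game to the coalitions in $N\setminus D$.

A coalition $S$ is \emph{feasible} if $S\pref_i\{i\}$ for all $i\in S$. The \emph{acceptability graph} $G$ has vertex set $N$, and its edges are the feasible coalitions of size two. An \emph{odd hole} is an induced cycle of odd length at least five. Two subgraphs are \emph{separated} if they share no vertex and no edge of $G$ joins them. We write $\mu(G)$ for the largest number of pairwise separated odd holes in $G$. A graph is \emph{chordal} if it has no induced cycle of length at least four.

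\paragraph{Classes of hedonic games}
Suppose that each player $i$ has a \emph{ranking} of $N$, that is, a complete and transitive relation, which we also denote by $\pref_i$. The ranking is \emph{strict} if it has no ties. Player $j$ is \emph{acceptable} to $i$ if $j\pref_i i$. Let $w_i(S)$ and $b_i(S)$ be a worst and a best member of $S\setminus\{i\}$ for $i$, with $w_i(\{i\})=b_i(\{i\})=i$.

\begin{itemize}
\item In a \emph{\W-hedonic game}, $S\pref_i T$ if and only if $w_i(S)\pref_i w_i(T)$.
\item In a \emph{B-hedonic game} \cite{AHP}, the coalitions that contain a player unacceptable to $i$ are tied at the bottom of his preferences. Among the others, $S\pref_i T$ if and only if $b_i(S)\pref_i b_i(T)$. (These differ from the $\mathcal B$-preferences of \cite{CR}.)
\end{itemize}
In both classes, the feasible coalitions are exactly the cliques of $G$.

\begin{definition}
A hedonic game is \emph{crowd-averse} if $T\pref_i S$ whenever $S$ is feasible, $i\in T\subseteq S$ and $|T|\ge2$.
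\end{definition}

Every \W-hedonic game is crowd-averse. This remains true if ties between coalitions are broken in favor of the smaller one, or if coalitions above some size are declared unacceptable. In particular, roommate games are crowd-averse. In a crowd-averse game, non-empty subsets of feasible coalitions are feasible, so every feasible coalition is a clique of $G$.

\paragraph{Stability concepts}
A partition $\pi$ is \emph{individually rational (IR)} if all its coalitions are feasible. An \emph{IS deviation} is a pair $(i,T)$ with $T\in\pi\cup\{\emptyset\}$ and $i\notin T$ such that
\[
T+i\succ_i\pi(i)\qquad\text{and}\qquad T+i\pref_j T\quad\text{for all } j\in T.
\]
The partition is \emph{individually stable (IS)} if it has no IS deviation. Every IS partition is IR. If $(i,T)$ is an IS deviation from an IR partition, then $T\neq\emptyset$ and $T+i$ is feasible.

Dropping the consent of the members of $T$ gives \emph{Nash stability}. A partition $\pi$ is in the \emph{core} if no coalition $S$ satisfies $S\succ_i\pi(i)$ for all $i\in S$.

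\section{Crowd-averse games: individual stability}

We begin with the basic unstable game. For $\ell=5$ it is the extended stalker game of Aziz et al.\ \cite{AHP}.

\begin{example}\label{ex:hole}
Let $\ell\ge5$ be odd. Consider the \W-hedonic game on the integers modulo $\ell$ with rankings
\[
i+1\succ_i i-1\succ_i i\succ_i\cdots.
\]
Its acceptability graph is an odd hole. An IR partition consists of edges and singletons, so it leaves some player $i$ alone. Then $(i-1,\{i\})$ is an IS deviation. Hence there is no IS partition.
\end{example}

In this example, each deviation leaves another player alone. In a crowd-averse game, this is the only way in which an IS deviation from an IR partition can hurt anybody. The following special case of our theorem shows how this can be used.

\begin{proposition}\label{prop:warm}
If the acceptability graph of a \W-hedonic game has an independent set $I$ and a partition into $|I|$ cliques, then the game has an IS partition.
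\end{proposition}

\begin{proof}
Start from the clique partition and perform arbitrary IS deviations. Each coalition contains exactly one member of $I$. The members of $I$ therefore never move, and the other players are never left alone. So a player who moves is never made worse off, and the process ends.\qed
\end{proof}

Perfect graphs satisfy the hypothesis \cite{Lov}. Graphs without odd holes need not: the complement of a $7$-cycle has no three independent vertices and cannot be partitioned into two cliques. The proof also relies on having a minimum clique partition at hand. The general argument avoids both requirements.

An \emph{obstacle} of a crowd-averse game is an induced odd cycle of $G$ whose vertex set is not feasible. Thus an obstacle is an odd hole or an infeasible triangle. Let $L$ be the largest number of indifference classes into which a player divides the feasible coalitions that contain him.

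\begin{theorem}\label{th:main}
Let $\rho$ be an IR partition of a crowd-averse game. For some $k\ge0$ there exist
\begin{enumerate}
\item $k$ pairwise separated obstacles,
\item a set $D$ of $k$ players, and
\item an IS partition of the game obtained by removing $D$, with at most $|\rho|-k$ coalitions.
\end{enumerate}
They can be computed with a number of elementary steps and preference comparisons that is polynomial in $n$ and $L$. In particular, a crowd-averse game without obstacles has an IS partition.
\end{theorem}

The rest of this section proves the theorem. The algorithm lets players move according to a particular rule. When a sequence of moves closes an odd cycle, we either use the cycle to reduce the number of coalitions or find an obstacle in it.

\begin{lemma}\label{lem:cycle}
Given an odd cycle $C$ of $G$, one can find in polynomial time an induced odd cycle $H(C)$ on a subset of its vertices, together with a partition of the remaining vertices of $C$ into edges of $G$.
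\end{lemma}

\begin{proof}
If $C$ has no chord, let $H(C)=C$. Otherwise, the ends of a chord divide $C$ into a path of even length and a path of odd length. The first forms a shorter odd cycle with the chord. The second has an even number of interior vertices, which we pair consecutively. Repeat with the shorter cycle.\qed
\end{proof}

\paragraph{Blossoms and reductions}
A \emph{blossom} of a partition $\pi$ is a cycle $c_0c_1\dots c_{2r}$ of $G$, with $r\ge1$, such that
\[
\{c_0\},\ \{c_1,c_2\},\ \dots,\ \{c_{2r-1},c_{2r}\}\in\pi.
\]
The cycle may have chords. Its lone player $c_0$ is its \emph{base}.

The algorithm maintains an IR partition $\pi$, initially $\rho$, and a family $\CC$ of pairwise disjoint blossoms of $\pi$, initially empty. Each of the following \emph{reductions} produces an IR partition with one coalition fewer.

\begin{description}
\item[(R1)] If $\{x\}$ and $T$ are distinct coalitions of $\pi$ and $T+x$ is feasible, merge them.
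\item[(R2)] Suppose that an edge $ab$ joins a blossom $C\in\CC$ to $C'$, where $C'$ is another member of $\CC$ or a lone player outside $C$. Partition the players of $C$ and $C'$ into edges. This is done by taking $\{a,b\}$ and pairing consecutively what remains of each cycle.
\item[(R3)] If $C\in\CC$ and the vertex set of $H(C)$ is feasible, then $H(C)$ is a triangle. Partition the players of $C$ into this triangle and the edges given by Lemma~\ref{lem:cycle}.
\end{description}

Reductions take priority over everything else. We test for them at the start and after every change of $(\pi,\CC)$. If one applies, we perform it, abandon whatever was in progress, reset $\CC$ to $\emptyset$, and begin a new \emph{round}. There are at most $n$ rounds. \emph{No reduction is applicable when any of the actions below is taken.} In particular, by (R1), no two lone players are adjacent at such a moment.

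\paragraph{Moves}
Say that $y$ \emph{wants} $x$ if $x$ and $y$ are adjacent and $\{x,y\}\succ_y\pi(y)$. Within a round, the partition changes by two kinds of \emph{moves}.

\begin{itemize}
\item A \emph{join} carries out an IS deviation $(v,T)$ with $|T|\ge2$. Its \emph{mover} is $v$. As part of the join, any blossom containing $\pi(v)$ or $T$ is dropped from $\CC$.
\item A \emph{call} is made by a lone player $x$ who is wanted by somebody. A neighbor $y$ of $x$ is a \emph{candidate} if
\[
y\text{ wants }x,\qquad\text{or}\qquad |\pi(y)|\ge3\ \text{ and }\ \{x,y\}\pref_y\pi(y).
\]
Player $x$ selects a candidate $y$ for whom $\{x,y\}$ is best according to $\pref_x$. If one of the best candidates wants $x$, then he selects such a candidate. The called player $y$, who is the \emph{mover}, leaves his coalition and forms $\{x,y\}$.
\end{itemize}

A call need not be an IS deviation, because the mover may be indifferent. By (R1), a mover is never alone before his move. Hence a lone player stops being alone only by making a call.

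\begin{observation}\label{obs:mono}
A move preserves individual rationality. Every player who is not left alone by the move is at least as well off afterwards as before.
\end{observation}

For the members of the newly formed coalition, this is part of the definition of the move. For those who stay behind, it follows from crowd aversion.

\paragraph{The algorithm}
Calls are made in \emph{chains}. A chain starts with a lone player $x_0$ who is wanted by somebody and is not the base of a member of $\CC$. For $t=0,1,\dots$, it executes the first of the following instructions that applies.

\begin{description}
\item[(a)] If $x_t$ is adjacent to $x_s$ for some $s<t$, add to $\CC$ the blossom with base $x_t$ given by Lemma~\ref{lem:chain} below, and end the chain.
\item[(b)] If nobody wants $x_t$, end the chain.
\item[(c)] Let $x_t$ call a player $y_t$. If $y_t$ comes from a coalition of size at least three, end the chain. Otherwise, let $x_{t+1}$ be the former partner of $y_t$, who is now alone.
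\end{description}

The algorithm runs chains and performs joins, one at a time and in any order, for as long as either is possible. We first check that chains are well defined and short.

\begin{lemma}\label{lem:chain}
A chain changes no coalition inside a member of $\CC$. In case (a), one can find a blossom with base $x_t$ that is disjoint from all members of $\CC$. A chain makes at most $nL$ calls.
\end{lemma}

\begin{proof}
The lone player $x_0$ is not a base, so he lies outside the members of $\CC$. If $x_t$ lies outside them, then so does his neighbor $y_t$, by (R2). Blossoms are unions of coalitions, so the whole coalition of $y_t$ lies outside them too. The first claim follows by induction.

For the second claim, let $M_r$ be the set of coalitions of size two at the beginning of step $r$ of the chain. Then $M_{r+1}$ arises from $M_r$ by replacing $\{y_r,x_{r+1}\}$ with $\{x_r,y_r\}$. In case (a) we have $x_s\ne x_t$. The matchings $M_s$ and $M_t$ cover the same players, except that only $M_s$ covers $x_t$ and only $M_t$ covers $x_s$. Their symmetric difference therefore contains an alternating path from $x_t$ to $x_s$ that begins with an edge of $M_s$ and ends with an edge of $M_t$. Together with the edge $x_sx_t$, this path is a blossom with base $x_t$. Its pairs belong to $M_t\setminus M_s$, so they were formed during the chain. By the previous paragraph, it is disjoint from the members of $\CC$.

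For the last claim, note that $y_t$ is adjacent to $x_t$, so by (a) he is not one of $x_0,\dots,x_{t-1}$. Thus a player who has made a call is never called later in the chain. Once a player has been called, his partner is always somebody who has made a call, so he is never left alone for the rest of the chain. Every call except possibly the last takes its mover from a pair, and so makes him strictly better off. This happens at most $L-1$ times to each player.\qed
\end{proof}

The main difficulty is to bound the number of joins. A player who is left alone loses everything he has gained, and it may seem that he could then repeat his earlier joins. The rule for calls is designed to prevent this.

\begin{lemma}\label{lem:key}
A player who is alone at some point of a round is not the mover of any later join in that round.
\end{lemma}

\begin{proof}
Let $\pi_0,\pi_1,\dots$ be the partitions of the round, where move $r$ leads from $\pi_r$ to $\pi_{r+1}$. Suppose that move $t$ is a join $(v,T)$ and that $v$ was alone earlier. He is not alone in $\pi_t$. Let $s<t$ be the last index such that $v$ is alone in $\pi_s$. Move $s$ is a call by $v$; let $u$ be the player called.

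The coalition $T+v$ is feasible, so every $z\in T$ is adjacent to $v$. By crowd aversion, the definition of an IS deviation, and Observation~\ref{obs:mono}, for all $z\in T$ and $s<r\le t$ we have
\begin{align}
&\{v,z\}\pref_v T+v\succ_v\pi_t(v)\pref_v\pi_r(v)\pref_v\{v,u\},\label{eq:v}\\
&\{v,z\}\pref_z T+v\pref_z T.\label{eq:z}
\end{align}
By \eqref{eq:v}, player $v$ wants every member of $T$ in each of $\pi_{s+1},\dots,\pi_t$. Also by \eqref{eq:v}, \emph{no member of $T$ was a candidate in move $s$}, since $v$ would have preferred him to $u$.

Next we show that, for $z\in T$ and $s\le r\le t$,
\begin{equation}\label{eq:level}
\pi_r(z)\pref_z\{v,z\}\qquad\text{whenever $z$ is not alone in $\pi_r$.}
\end{equation}
For $r=s$ this holds because $z$ was not a candidate and so did not want $v$. By Observation~\ref{obs:mono}, it is preserved for as long as $z$ is not left alone. Suppose that $z$ is alone in $\pi_r$ but not in $\pi_{r+1}$, where $s\le r<t$. Then move $r$ is a call by $z$, and $r>s$ because $z\ne v$. So $v$ is a candidate in this call, and $\pi_{r+1}(z)\pref_z\{v,z\}$. This proves \eqref{eq:level}.

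Let $q\ge s$ be the least index such that $T$ lies within a single coalition in each of $\pi_q,\dots,\pi_t$. Let $S\in\pi_q$ be the coalition that contains $T$. Since $|T|\ge2$, crowd aversion and \eqref{eq:z} give
\begin{equation}\label{eq:S}
\{v,z\}\pref_z T\pref_z S\qquad\text{for all }z\in T.
\end{equation}

\emph{Case 1: $q=s$.} If $S=T$, then (R1) applies to $\{v\}$ and $T$ in $\pi_s$, which is impossible. Hence $|S|\ge3$. But then \eqref{eq:S} makes every member of $T$ a candidate in move $s$, a contradiction.

\emph{Case 2: $q>s$.} Move $q-1$ brings the members of $T$ together, so its mover $z$ belongs to $T$, and $S$ is the coalition that he forms by moving. A mover is not alone before his move, so \eqref{eq:level} and \eqref{eq:S} give
\[
\pi_{q-1}(z)\pref_z\{v,z\}\pref_z S.
\]
Thus $z$ does not gain from the move. It must be a call by a player $x$ whom $z$ does not want, and so $T=S=\{x,z\}$. Since $x\in T$, we have $x\neq v$ and hence $q-1>s$. Therefore $v$ wants $x$ in $\pi_{q-1}$. Moreover, \eqref{eq:z} applied to $x$ gives $\{x,v\}\pref_x\{x,z\}$. So $v$ is one of the best candidates in this call and wants $x$, whereas $z$ does not want $x$. This contradicts the selection of $z$.\qed
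\end{proof}

\begin{lemma}\label{lem:count}
A round has at most $nL$ joins and $O(nL)$ chains.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:key} and Observation~\ref{obs:mono}, the mover of a join has not been made worse off at any earlier point of the round. Each join makes him strictly better off. So there are at most $nL$ joins.

At most one chain is interrupted by a reduction. We count the others by the instruction that ends them.

A chain that ends in (a) adds a blossom to $\CC$. The family never has more than $n$ members, and a join drops at most two. So there are at most $n+2nL$ such chains.

If a chain ends in (b), then $t\ge1$, and $x_t$ has just been left alone and is wanted by nobody. While he is alone, none of his neighbors can be left alone without (R1) ending the round. His neighbors therefore never become worse off and never come to want him. Thus he makes no further call and stays alone for the rest of the round. So there are at most $n$ such chains.

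Finally, consider the non-negative quantity $\sum_{S\in\pi}\max(|S|-2,0)$. It is at most $n$ at the start of the round. A join increases it by at most one, and no call increases it. A chain that ends in (c) decreases it by one. So there are at most $n+nL$ such chains.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
By Lemmas~\ref{lem:chain} and~\ref{lem:count}, the algorithm stops after $O(n^3L^2)$ moves in total. Each move, blossom and reduction can be found with polynomially many steps and comparisons.

Let $(\pi,\CC)$ be the final state, let $k=|\CC|$, and let $D$ be the set of bases of the members of $\CC$. Since (R3) does not apply, the cycles $H(C)$ for $C\in\CC$ are obstacles. They are disjoint, and since (R2) does not apply, they are pairwise separated.

Delete the $k$ singletons formed by the players of $D$ from $\pi$. This leaves an IR partition of $N\setminus D$ with at most $|\rho|-k$ coalitions. Suppose that it has an IS deviation $(i,T)$. Then $T\ne\emptyset$, and $(i,T)$ is also an IS deviation from $\pi$. If $|T|\ge2$, a join is possible. If $T=\{x\}$, then $i$ wants $x$ and $x\notin D$, so a chain can start at $x$. In either case, the algorithm would not have stopped.\qed
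\end{proof}

\section{\W-hedonic games: existence}

In a \W-hedonic game, every triangle of $G$ is feasible, so the obstacles are exactly the odd holes. Moreover, $L\le n$. Applying Theorem~\ref{th:main} to the partition into singletons gives our main result.

\begin{theorem}\label{th:w}
Every \W-hedonic game whose acceptability graph has no odd hole admits an IS partition, and one can be computed in polynomial time.

More generally, for any \W-hedonic game with acceptability graph $G$, one can compute in polynomial time a set of at most $\mu(G)$ players and an IS partition of the game obtained by removing them.
\end{theorem}

The algorithm does not need to know in advance whether $G$ has an odd hole. On every input, it returns an IS partition of the whole game or exhibits an odd hole. We now show that both parts of the theorem are exact.

\begin{theorem}\label{th:minmax}
Let $G$ be a graph, and consider the \W-hedonic games whose acceptability graph is an induced subgraph of $G$. The maximum, over these games, of the least number of players whose removal leaves a game with an IS partition equals $\mu(G)$. In particular, all of these games have an IS partition if and only if $G$ has no odd hole. Both statements remain true if only strict rankings are allowed.
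\end{theorem}

\begin{proof}
Every induced subgraph $G'$ of $G$ satisfies $\mu(G')\le\mu(G)$, so Theorem~\ref{th:w} gives the upper bound.

For the lower bound, take $\mu(G)$ pairwise separated odd holes. Their vertices induce the disjoint union of these cycles. Give each hole the strict rankings of Example~\ref{ex:hole}, with all players of other holes unacceptable. If fewer than $\mu(G)$ players are removed, some hole remains intact. By the argument in the example, every IR partition then has an IS deviation within that hole.\qed
\end{proof}

Thus a class of graphs closed under induced subgraphs guarantees an IS partition if and only if none of its members has an odd hole. The passage to induced subgraphs matters. For instance, a $5$-cycle with one pendant vertex is triangle-free and has a perfect matching, which is IS for all rankings. Since $\mu(G)\le n/5$, we also see that removing a fifth of the players always suffices, and disjoint $5$-cycles show that this fraction is optimal.

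Without odd holes, stability does not require any more coalitions than individual rationality does.

\begin{corollary}
If the acceptability graph of a \W-hedonic game has no odd hole, then some IR partition with the minimum number of coalitions is IS.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to an IR partition $\rho$ of minimum size.\qed
\end{proof}

The guarantee also extends to players for whom the worst member is only the first criterion. Say that a game \emph{refines} a \W-hedonic game if it retains every strict preference between coalitions. An example is given by $\mathcal{WB}$-preferences (see \cite{PE}), which compare coalitions by their worst and then by their best members. Such games need not be crowd-averse.

\begin{corollary}
Consider a \W-hedonic game with strict rankings whose acceptability graph has no odd hole. One can compute in polynomial time a partition that is IS in every game that refines it.
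\end{corollary}

\begin{proof}
Let $\pi$ be given by Theorem~\ref{th:w}, and suppose that $(i,T)$ is an IS deviation from $\pi$ in a refinement. Every weak preference in the refinement is a weak preference in the \W-hedonic game. So, in that game, the members of $T$ consent and $w_i(T+i)\pref_i w_i(\pi(i))$. The sets $T$ and $\pi(i)\setminus\{i\}$ are disjoint and not both empty. Hence these two worst players are different, and the comparison is strict. Then $(i,T)$ is an IS deviation in the \W-hedonic game, a contradiction.\qed
\end{proof}

Individual stability cannot be replaced by Nash stability or core stability in Theorem~\ref{th:w}.

\begin{observation}
A \W-hedonic game with strict rankings may have no Nash stable partition when $G$ has no edges, and it may have an empty core when $G$ is complete.
\end{observation}

For the first claim, take two players of whom one likes the other but is unacceptable to him \cite{AHP}. For the second, take Example~\ref{ex:hole} with $\ell=5$ and move each player to the bottom of his own ranking. In every partition, some player $i$ is alone or is together with somebody other than $i\pm1$. Both $i-1$ and $i$ then strictly prefer $\{i-1,i\}$.

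\section{B- and \W-hedonic games: complexity}

We now show that existence becomes hard to decide if we admit one odd hole, or if we replace the worst player by the best. Both problems are in NP, because a partition has only polynomially many possible deviations.

A strict ranking is written as the list of the other acceptable players, from best to worst, separated by vertical bars. A set in a list stands for its members in an arbitrary strict order.

The first reduction uses the $5$-cycle to force a particular player to be matched. The remaining problem is closely related to deciding whether a given house is allocated in some Pareto optimal matching, which is known to be NP-complete \cite{SS,AKM}. A counterpart of the player $g$ below appears in \cite{AKM}. We give a direct proof.

\begin{theorem}\label{th:one}
For \W-hedonic games and for B-hedonic games, deciding whether an IS partition exists is NP-complete, even if the rankings are strict and the acceptability graph has exactly one odd cycle, which has length five.
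\end{theorem}

\begin{proof}
We reduce from \textsc{Vertex Cover} \cite{GJ}. Let $(V,E)$ be a graph with $E\ne\emptyset$, and let $k\le|V|$. The players are
\begin{itemize}
\item the elements of $V$ and of $E$;
\item a set $P$ of $|E|+|V|-k$ \emph{fillers};
\item a \emph{worker} $a_v$ for each $v\in V$, and a worker $a_{v,e}$ for each $e\in E$ and $v\in e$;
\item six further players $g,c_1,\dots,c_5$.
\end{itemize}
There are $2|E|+|V|$ workers. With indices modulo $5$, the rankings are
\begin{align*}
a_v&:\ (P\mid v), & a_{v,e}&:\ (P\mid v\mid e), & g&:\ (E\mid c_1),\\
c_1&:\ (c_2\mid c_5\mid g), & c_i&:\ (c_{i+1}\mid c_{i-1})\quad(i\ne1).
\end{align*}
Each player in $P\cup V\cup E$ lists exactly the players who list him.

The acceptability graph consists of a bipartite graph and the cycle $c_1\dots c_5$, joined by the bridge $gc_1$. So this cycle is its only odd cycle. As there are no triangles, the IR partitions are the matchings. In either class of games, a matching is IS if and only if no player prefers a lone neighbor to his current situation.

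First suppose that there is a vertex cover of size at most $k$, and extend it to a cover $U$ of size exactly $k$. Pair each $v\in U$ with $a_v$, and each $e\in E$ with $a_{v,e}$ for some $v\in e\cap U$. Exactly $|P|$ workers remain, and we pair them with the fillers. Add the pairs $\{g,c_1\}$, $\{c_2,c_3\}$ and $\{c_4,c_5\}$. The lone players are those in $V\setminus U$. All their neighbors are paired with fillers, whom they prefer. So the partition is IS.

Conversely, consider an IS partition. No $c_i$ is alone, because $c_{i-1}$ ranks him first. By parity, $c_1$ is paired with $g$. Since $g$ prefers every $e\in E$ to $c_1$, no $e$ is alone, and so each $e$ is paired with a worker $a_{v,e}$. This worker prefers $v$ and all fillers to $e$, so none of these is alone. Hence the set $U$ of members of $V$ who are not alone is a vertex cover, and the players in $P\cup U\cup E$ are paired with distinct workers. Thus $|P|+|U|+|E|\le2|E|+|V|$, which gives $|U|\le k$.\qed
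\end{proof}

In a B-hedonic game, a player suffers when his favorite companion leaves, even if others remain. This allows instability without any holes.

\begin{theorem}\label{th:b}
For B-hedonic games, deciding whether an IS partition exists is NP-complete, even if the rankings are strict and the acceptability graph is chordal.
\end{theorem}

\begin{proof}
A \emph{kernel} of a digraph is a set $Q$ of vertices such that a vertex belongs to $Q$ if and only if it has no out-neighbor in $Q$. Deciding whether a loopless digraph $F_0$ has a kernel is NP-complete \cite{Chv,GJ}.

Obtain $F$ from $F_0$ by replacing each arc $u\to w$ with a path $u\to a_{uw}\to b_{uw}\to w$. The kernel condition at the new vertices says that $b_{uw}\in Q$ exactly if $w\notin Q$, and that $a_{uw}\in Q$ exactly if $w\in Q$. Hence $F$ has a kernel if and only if $F_0$ has one. Note that $F$ has no two opposite arcs and that its underlying graph has no triangle.

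The players are the vertices of $F$ and an \emph{anchor} $p_x$ for each vertex $x$ of $F$. The graph $G$ has the following edges.
\begin{itemize}
\item The vertices of $F_0$ and all the vertices $b_{uw}$ form a clique $K$.
\item Each $a_{uw}$ is adjacent to $u$ and $b_{uw}$.
\item Each $p_x$ is adjacent to $x$ and to the in-neighbors of $x$ in $F$.
\end{itemize}
Every arc of $F$ is an edge of $G$. The anchors are pairwise non-adjacent, and the neighbors of each anchor form a clique. Once the anchors are deleted, the neighbors of each $a_{uw}$ form a clique, and deleting these vertices leaves $K$. Hence $G$ is chordal. Also, no directed cycle of $F$ is a clique of $G$, because it contains some $a_{uw}$ together with the non-adjacent vertex $w$.

The following rankings have acceptability graph $G$:
\begin{align*}
x&:\ (\text{out-neighbors of $x$ in $F$}\mid p_x\mid\text{other neighbors of $x$ in $G$}),\\
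p_x&:\ (x\mid\text{other neighbors of $p_x$ in $G$}).
\end{align*}
In a B-hedonic game, the members of $T$ consent to the arrival of $i$ whenever $T+i$ is a clique. Therefore, in an IR partition,
\begin{equation}\label{eq:anchor}
\text{every neighbor of an anchor $p$ is in $\pi(p)$ or would be admitted to $\pi(p)$.}
\end{equation}

Suppose that $\pi$ is IS, and let $Q=\{x: p_x\in\pi(x)\}$. We show that $Q$ is a kernel of $F$. If $x\notin Q$, then $\pi(x)$ contains an out-neighbor of $x$, since otherwise $x$ would move to $\pi(p_x)$ by \eqref{eq:anchor}. Starting from such an $x$, follow arcs of $F$ inside $\pi(x)$. This clique contains no directed cycle, so we reach a vertex $z\in Q$. Then $p_z\in\pi(x)$ and $x\ne z$, which implies $x\to z$. So every vertex outside $Q$ has an out-neighbor in $Q$.

Now suppose that $x\to z$ with $x,z\in Q$. All members of $\pi(x)$ other than $p_x$ are adjacent to $p_x$, so none of them is an out-neighbor of $x$. By \eqref{eq:anchor}, $x$ would be admitted to $\pi(p_z)$, which contains $z$. This is an IS deviation, a contradiction. Hence $Q$ is a kernel.

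Conversely, let $Q$ be a kernel of $F$. For $x\notin Q$, let $f(x)$ be the out-neighbor of $x$ in $Q$ whom he ranks highest. Form the cliques
\[
S_z=\{p_z,z\}\cup f^{-1}(z)\qquad(z\in Q),
\]
and leave the remaining anchors alone. Every coalition contains an anchor, so no anchor has an IS deviation. A vertex $x$ can gain only by moving to a coalition $S_z$ that contains an out-neighbor $y$ of $x$, where $y\succ_x f(x)$ if $x\notin Q$. For $S_z+x$ to be a clique, $x$ must be adjacent to $p_z$, so $x\to z$. It follows that $x\notin Q$ and $f(x)\pref_x z$, and hence $y\ne z$. But then $y\to z$, and $x,y,z$ form a triangle in $F$, which is impossible. So the partition is IS.\qed
\end{proof}

For example, a directed triangle has no kernel, and it yields a B-hedonic game with $18$ players, a chordal acceptability graph and no IS partition.

\section{Conclusions}

We have determined which classes of acceptability graphs, among those closed under induced subgraphs, guarantee individual stability in \W-hedonic games: they are the classes without odd holes. An IS partition can then be computed in polynomial time, even with ties. In general, the number of pairwise separated odd holes bounds the number of players who have to be removed. Unacceptable players therefore cause instability in these games only when they create an odd hole, although one odd hole is enough for NP-completeness. The property behind the positive result is crowd aversion. B-hedonic games lack it, and they remain hard on chordal graphs.

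Several questions are left open. We do not know which classes of graphs guarantee an IS partition in B-hedonic games. For general crowd-averse games, our running time depends on the number of indifference classes, and it would be useful to remove this dependence. Finally, one may ask whether every \W-hedonic game without an odd hole has a partition that is both IS and Pareto optimal.

\end{document}
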